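# μpscaling Forgets: A Subpolynomial Limit on What a Warm Start Inherits

Claude

*Autonomous unpublished manuscript*

## Abstract

Width upscaling initializes a large network by copying the neurons of a trained one and adding noise. Ma et al. (2026) scale this noise like a μP initialization. They show that the signal of the base model survives at infinite width when the number of training steps is fixed. We bound how much survives after longer training. For MLPs, ResNets and transformers of width $n$, trained by AdamW with μP weight decay for at least a logarithmic number of steps, the upscaled weights carry only $n^{o(1)}$ bits about the data. The base model has order $n^2$ parameters. The bound holds for every task and every fixed depth, growth factor and positive noise constant. We show that it is nearly tight, and that keeping order $n^2$ bits requires noise smaller than the μP prescription by a factor of order $\sqrt n$. Finally, we give a task on which the base model has zero error, yet every algorithm started from its upscaled weights needs asymptotically as many examples as learning from scratch.

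## 1 Introduction

A warm start is valuable because the small model has already learned something. Copying its neurons preserves what it learned, but the copies then remain identical during training, so noise is added to separate them (Chen et al., 2016). The size of this noise determines how much the large model inherits.

Ma et al. (2026) give the noise the width dependence of a random initialization in the Maximal Update Parametrization (μP) of Yang and Hu (2021). Its constant can then be tuned on a narrow proxy and reused at large width. Their guarantee (2) says that this choice preserves the signal of the base model. It rests on a limit in which the width grows while the numbers of steps and examples stay fixed. In that limit, a wider base model has not seen more data. One would like to extend the guarantee to base models whose training grows with their width, so that a larger base model passes on correspondingly more.

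> We show that no such extension holds. Once weight decay has removed the initialization, μP noise lets a base model of width $n$ pass on only $n^{o(1)}$ bits through its weights, however long it was trained.

The **first contribution** is this upper bound (Theorem 2.4). Noise alone reduces the information to $O(n)$. The further reduction comes from the fact that neurons are unlabeled. We prove it by bounding the capacity of a Gaussian channel that shuffles both the rows and the columns of a matrix. The earlier bounds for permutation channels that we know of shuffle a single axis, which corresponds to one hidden layer.

The **second contribution** is a pair of constructions showing that the bound is close to the truth. With $h+1$ hidden layers, at least $n^{1/(\log_h n)^7}$ bits can survive, where $\log_h$ is the $h$-fold iterated logarithm (Theorem 2.5). If the noise is reduced by a factor of order $\sqrt{\log n}$ or more, we determine the surviving information up to constants (Proposition 2.3).

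The **third contribution** converts the upper bound into lower bounds on further training (Section 3). These hold for every optimizer and every choice of hyperparameters.

Appendix A discusses related work and the origins of the tools we use.

**Notation.** We write $\otimes$ and $\odot$ for the Kronecker and entrywise products, and $|\cdot|$ for the Euclidean norm. The letters $g$ and $G$ denote independent arrays of standard Gaussians. Information is measured in nats in all formal statements. The norm of a kernel on a product of probability spaces is its operator norm between the two $L^2$ spaces. Constants $C$ may change from line to line and never depend on the width.

## 2 Information that survives upscaling

### 2.1 Setting

An *architecture* has $L$ width axes with $n$ neurons each, and a fixed number of weights. A vector-like weight lies in $\mathbb R^n$ and belongs to one axis. A matrix-like weight lies in $\mathbb R^{n\times n}$ and joins two distinct axes. The network function is invariant under the group $\mathcal G=S_n^L$ that relabels the neurons of each axis.

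This covers MLPs, ResNets and GPT-2 with fixed depth, input and output dimensions, context length and number of heads. An $n\times d$ weight counts as $d$ vectors, a convolution as one matrix per filter position, and an axis of size $4n$ as four axes.

Given weights $\Theta$, an integer $k\ge1$ and a noise constant $\sigma>0$, Meta-algorithm 1 of Ma et al. (2026) forms weights $\Theta^\uparrow$ of width $N=kn$ by
$$
w^\uparrow=w\otimes\mathbf 1_k+\sigma g,\qquad 
W^\uparrow=k^{-1}W\otimes\mathbf 1_k\mathbf 1_k^\top+\sigma N^{-1/2}G .
$$
Summing over the copies of each entry and dividing by $k$ gives
$$
w+\varsigma g,\qquad W+\varsigma n^{-1/2}G,\qquad \text{where }\varsigma=\sigma/\sqrt k. \tag{1}
$$
The deviations of the copies from their averages are independent noise. Hence observing $\Theta^\uparrow$ is equivalent to observing (1).

**Definition 2.1 (Surviving information).** Let $\mathcal B_n(R)$ be the set of weights with vector entries in $[-R,R]$ and matrix entries in $[-R/n,R/n]$. Let $\mathcal D$ be any random variable, such as the task together with all past and future data. A random base model $\Theta$ is *admissible* if $\Theta\in\mathcal B_n(R)$ and its law given $\mathcal D$ is $\mathcal G$-invariant. Define
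$$
\mathsf I_n=\sup I(\mathcal D;\Theta^\uparrow),
$$
where the supremum is over all $\mathcal D$ and all admissible $\Theta$.

We omit scalar-like weights. Each one, bounded by $R$ and perturbed by $\sigma g$, would add at most $R^2/(2\sigma^2)$ to the upper bounds.

Training with weight decay produces admissible models. Part (a) below is the $\ell_\infty$ bound for AdamW studied by Xie and Li (2024), written in μP units.

**Proposition 2.2 (Trained models are admissible).** *Use the μP scalings of Ma et al. (2026, Table 2), with initialization constant $\bar\sigma$, weight decay constant $\bar\lambda>0$ on all weights, and learning rate constants $\bar\gamma_t\in(0,1/\bar\lambda]$. Condition on the event, of probability $1-O(n^2e^{-n/2})$, that no initial weight exceeds $\sqrt n$ standard deviations. After $T$ steps the model is admissible, with $R$ independent of $n$ and $T$, in each of the following cases.*

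*(a) The optimizer is AdamW with $\beta_1^2<\beta_2<1$, and $\bar\lambda\sum_{t<T}\bar\gamma_t\ge\log n$. The architecture, loss and data are arbitrary.*

*(b) The optimizer is plain SGD with constant $\bar\gamma_t$, and $T\ge C\log n$. The model is an MLP, and the activation, its derivative, the inputs and the loss gradient are bounded.*

*Proof.* The initial law is $\mathcal G$-invariant and independent of $\mathcal D$, and updates commute with relabeling. This gives the invariance.

Let $\theta$ be a vector entry, or $n$ times a matrix entry. Initially $|\theta|\le n\bar\sigma$. In both cases the update has the form $\theta\leftarrow(1-\bar\gamma_t\bar\lambda)\theta-\bar\gamma_tQ_t$. If $|Q_t|\le Q$ for all $t$, then
$$
|\theta_T|\le|\theta_0|\exp\Big(-\bar\lambda\sum_{t<T}\bar\gamma_t\Big)+Q/\bar\lambda .
$$
In case (a), Cauchy–Schwarz gives this with $Q=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$.

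In case (b), $Q_t$ is $n$ times the gradient of the weight. By backpropagation it is at most $C$ times the product of $\max|\theta|$ over the later layers. Induct backward from the readout. Each layer is polynomially bounded at all times, and it has $Q_t=O(1)$ once the later layers are $O(1)$. It therefore becomes and stays $O(1)$ after $O(\log n)$ further steps. ∎

### 2.2 Warm-up: noise alone

**Proposition 2.3.** *Suppose there is at least one matrix-like weight. Let $\rho=R^2k/\sigma^2$, which may depend on $n$. Then*
$$
\mathsf I_n\le Cn^2\log(1+\rho/n).
$$
*If $\rho\ge C\log n$ and $n\ge C$, then also $\mathsf I_n\ge C^{-1}n^2\log(1+\rho/n)$. Here $C$ depends only on the architecture.*

*Proof.* In (1), each matrix entry passes through a Gaussian channel of capacity at most $\frac12\log(1+\rho/n)$. For a vector entry the capacity is at most $\frac12\log(1+\rho)\le\frac n2\log(1+\rho/n)$. Summing gives the upper bound.

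For the lower bound, let $\Theta$ be uniform on $\mathcal B_n(R)$ and let $\mathcal D$ be its $\mathcal G$-orbit. The entropy power inequality gives
$$
I(\mathcal D;\Theta^\uparrow)\ge I(\Theta;\Theta^\uparrow)-\log|\mathcal G|\ge\frac{n^2}2\log\Big(1+\frac{2\rho}{\pi en}\Big)-Ln\log n .
$$
Under the stated conditions the first term is at least twice the second. ∎

For fixed $R$ and $k$, a constant amount of information per parameter can therefore survive if and only if $\sigma=O(n^{-1/2})$. The matrix noise must then have entries of order $1/n$, the scale of a μP update.

### 2.3 Noise and permutation symmetry together

A noise constant transferred from a fixed proxy does not depend on $n$. Proposition 2.3 then gives $\mathsf I_n=O(n)$. The true value is far smaller. Let $P_\Theta$ be the law obtained by relabeling $\Theta$ uniformly at random and upscaling it.

**Theorem 2.4 (Upscaling forgets).** *Fix an architecture, $R$, $k$, $\sigma>0$ and $\varepsilon>0$. There is a constant $C$ such that, for every $n$, some list $\mathcal Q_n$ of at most $\exp(Cn^\varepsilon)$ distributions on width-$kn$ weights satisfies*
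$$
\min_{Q\in\mathcal Q_n}\mathrm{KL}(P_\Theta\,\|\,Q)\le C\qquad\text{for every }\Theta\in\mathcal B_n(R).
$$
*Consequently $\mathsf I_n\le n^{o(1)}$.*

The list is chosen before any data are seen. Suppose a training procedure started from $P_\Theta$ reaches some goal within some budget with probability at least $1/2$. By data processing, it does so from a member of the list with probability at least $e^{-2C}/4$. In this sense, the base model can be replaced by $O(n^\varepsilon)$ bits of advice.

The exponent in Theorem 2.4 can tend to zero very slowly. In particular, the bound cannot be made polylogarithmic.

**Theorem 2.5 (Near-tightness).** *Fix $R,\sigma>0$, $k$ and $h\ge2$. For an MLP with $h+1$ hidden layers and all large $n$,*
$$
\mathsf I_n\ge n^{1/(\log_hn)^7}.
$$

The proofs are in Appendices B and C. For Theorem 2.4, we replace the noisy matrices by one Gaussian observation per neuron, chosen to solve a fixed-point equation. A neuron is seen only through neighbors that are themselves seen through noise. This self-reference forces the singular values of the observation channel to decay faster than every power, so the channel has a short description. An interpolation argument then shows that networks with the same description are at bounded divergence.

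## 3 Training after upscaling

A *warm-started learner* is any algorithm whose inputs are $\Theta^\uparrow$ and new examples. Its computation is unrestricted. We first bound its advantage on an arbitrary task.

**Corollary 3.1 (Area between learning curves).** *Let $\mathcal D$ include a stream of examples $Z_t=(x_t,y_t)$ with labels in a finite set, and let $\Theta$ be admissible. Let $\mathcal L_t^\uparrow$ be the expected cross-entropy of a warm-started learner that predicts $y_t$ from $x_t$ and the earlier examples. Let $\mathcal L_t$ be that of the Bayes-optimal learner without a warm start. Then*
$$
\sum_{t=1}^\infty(\mathcal L_t-\mathcal L_t^\uparrow)_+\le\mathsf I_n\le n^{o(1)} .
$$

*Proof.* We have $\mathcal L_t=H(y_t\mid x_t,Z_{<t})$ and $\mathcal L^\uparrow_t\ge H(y_t\mid x_t,Z_{<t},\Theta^\uparrow)$. So the $t$-th term is at most $I(y_t;\Theta^\uparrow\mid x_t,Z_{<t})$. By the chain rule, these sum to at most $I(\mathcal D;\Theta^\uparrow)$. ∎

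The lost information can be exactly what the task requires. Fix $\alpha\in(0,1)$ and put $M=\lfloor n^\alpha\rfloor$. For uniform $\omega\in\{\pm1\}^M$, define on $[0,1]$
$$
f_\omega=\frac1M\sum_{j=1}^M\omega_j\psi_j,\qquad
\psi_j(x)=\Big(x-\frac{j-1}M\Big)_+-2\Big(x-\frac{j-1/2}M\Big)_++\Big(x-\frac jM\Big)_+ .
$$
New examples are pairs $(x,f_\omega(x))$ with independent uniform inputs. The *relative error* of a predictor $\hat f$ is $\mathbb E\|\hat f-f_\omega\|_2^2/\|f_\omega\|_2^2$.

**Proposition 3.2 (A perfect base model that saves almost no data).** *Consider a ReLU MLP with biases and any fixed number of hidden layers. Fix $k$ and $\sigma>0$, set $R=12$, and let $n$ be large.*

*(a) Some admissible base model computes $f_\omega$ exactly.*

*(b) With $t$ examples and no warm start, the optimal relative error is $(1-1/M)^t$.*

*(c) For every admissible base model and every $t$, each warm-started learner has relative error at least $(1-1/M)^t-n^{-\alpha+o(1)}$.*

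*Proof.* (a) Use $\lfloor n/(3M)\rfloor$ copies of each of the $3M$ ReLU units above. This writes $f_\omega$ as $\frac1n\sum_ia_i(x+b_i)_+$ with $|a_i|\le12$ and $|b_i|\le1$. In each further layer, let half of the neurons compute $(f_\omega)_+$ and the rest compute $(-f_\omega)_+$. The required matrix entries are at most $12/n$ in absolute value. Finally, relabel at random.

(b) The $\psi_j$ have equal norms and disjoint supports. The examples $Z$ reveal $\omega_j$ for the intervals they hit and leave the other signs independent and uniform. Each interval is missed with probability $(1-1/M)^t$.

(c) The relative error is at least $\frac1M\sum_j\mathbb E\operatorname{Var}(\omega_j\mid Z,\Theta^\uparrow)$. Condition on $Z$. For a missed interval, Pinsker's inequality bounds the mean square of $\mathbb E[\omega_j\mid Z,\Theta^\uparrow]$ by twice the conditional information between $\omega_j$ and $\Theta^\uparrow$. The missed signs are independent, so after averaging over $Z$ these bounds sum to at most $2I(\omega;\Theta^\uparrow\mid Z)\le2\mathsf I_n$. The error is thus at least $(1-1/M)^t-2\mathsf I_n/M$. ∎

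Reaching relative error $1/2$ therefore takes $(\log2+o(1))n^\alpha$ examples, with or without the warm start. At $\sigma=0$ it takes none.

## 4 Conclusions and limitations

For base models trained with μP weight decay, no positive width-independent noise constant preserves a polynomial amount of information. This limits the signal-preservation guarantee of Ma et al. (2026). It is consistent with their fixed-horizon theorems.

The result has three limitations. First, it is asymptotic, with fixed input dimension and very large constants, so it makes no prediction at the widths used in their experiments. Second, it concerns the weights. It covers their whole procedure in the setting of Proposition 2.2(b), and it covers AdamW when the optimizer state is reset, as they allow when only a checkpoint is available. Optimizer moments or normalization buffers copied without noise may carry more. Third, it needs the entrywise bounds supplied by weight decay. We do not determine what survives when the random initialization is still present in the trained matrices.

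## References

- T. Chen, I. Goodfellow and J. Shlens. Net2Net: Accelerating learning via knowledge transfer. ICLR, 2016.
- N. Ghosh, D. Wu and A. Bietti. Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768, 2025.
- E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024. Numbering follows the September 2024 version.
- G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. COLT, 1993.
- M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.
- Y. Ma, N. Chen, M. Díaz, S. Hayou, D. Kunisky and S. Villar. μpscaling small models: Principled warm starts and hyperparameter transfer. arXiv:2602.10545, 2026.
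- A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inform. Theory*, 2020.
- N. Mallik, M. Janowski, J. Hog, H. Rakotoarison, J. Grabocka, F. Hutter and A. Klein. When is warmstarting effective for scaling language models? arXiv:2605.13405, 2026.
- E. Szemerédi. Regular partitions of graphs. *Colloq. Internat. CNRS* 260, 1978.
- M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.
- J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory*, 2023.
- G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.
- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
- G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

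## Appendix A Related work

**Upscaling and hyperparameter transfer.** Copying and perturbing neurons goes back to Chen et al. (2016). Mallik et al. (2026) find empirically that the benefit of a warm start fades as the growth factor or token budget increases. Ghosh et al. (2025) and Wen et al. (2026) study rates of hyperparameter transfer in ordinary training, and the latter argue that the horizon should grow with the width. These works do not bound what an upscaled model inherits. Measuring the information in noisy weights, as Proposition 2.3 does, is classical (Hinton and van Camp, 1993).

**Permutation channels.** Makur (2020) and Tang and Polyanskiy (2023) study the capacity of a shuffled noisy sequence over a finite alphabet. The closest result to ours is Corollary 1.4 of Han and Niles-Weed (2024), which allows general alphabets and applies to one hidden layer. Applying it to the rows of a matrix requires revealing the column labels. That cannot give $o(n)$, because the mean row alone can then carry order $n$ bits. To our knowledge, Theorem 2.4 is the first subpolynomial bound with both axes shuffled.

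**Spiked matrices and spin glasses.** Comparing a noisy matrix with decoupled Gaussian observations is standard in low-rank estimation, where it gives the mutual information up to $o(n)$ for a fixed prior (Lelarge and Miolane, 2019). We need an $O(1)$ error, uniformly over all bounded matrices and at any fixed signal strength. Lemma B.2 adapts Guerra's interpolation and Latała's high-temperature argument (Talagrand, 2011, Sections 1.3–1.4) to the $\chi^2$ divergence. Lemma B.3 is a U-statistic bound in the spirit of Giné et al. (2000). Lemma B.4 is a form of Szemerédi's (1978) regularity lemma. Bounding information by a KL cover follows Yang and Barron (1999).

## Appendix B Proof of Theorem 2.4

Let $V$ be the set of $m=Ln$ neurons. Let $w(u)\in\mathbb R^D$ list the vector entries at neuron $u$, divided by $\varsigma$. Let $X(u,v)=X(v,u)\in\mathbb R^r$ list the matrix entries joining $u$ and $v$, multiplied by $\sqrt{mn}/\varsigma$. We pad the lists with zeros, which only adds pure-noise observations. Then $X$ vanishes within each axis, and $|w|,|X|\le\Lambda$ for a constant $\Lambda\ge1$.

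For $\mathbf u\in V^m$, put
$$
A(\mathbf u)=\Big(\big(w(u_i)\big)_i,\ \big(X(u_i,u_j)/\sqrt m\big)_{i<j}\Big).
$$
By (1), $P_\Theta$ is obtained by a fixed randomized map from $A(\mathbf u)+g$, where $\mathbf u$ is a uniform axis-preserving bijection. All constants below are uniform over $\Theta\in\mathcal B_n(R)$.

### B.1 Four tools

**Lemma B.1 (Han and Niles-Weed, 2024, Theorem 1.2(3)).** *Suppose $\chi^2(P_i\|P_j)\le\Delta$ for all $i,j\le l$, and let $\pi\in S_l$ be uniform. Then*
$$
1+\chi^2\Big(\mathbb E_\pi\bigotimes_iP_{\pi(i)}\ \Big\|\ \Big(\frac1l\sum_iP_i\Big)^{\otimes l}\Big)\le(1+\Delta)^{1+\Delta}.
$$

Next, let $\rho_1,\rho_2$ be probability measures on a finite set $\Omega$. For a map $S$ from $\Omega$ to a Euclidean space, put
$$
\lambda(\omega)=e^{\langle S(\omega),g\rangle-|S(\omega)|^2/2},\qquad Z_a=\sum_\omega\rho_a(\omega)\lambda(\omega).
$$
Thus $Z_a$ is the density, relative to the standard Gaussian, of the law $P_a^S$ of $S(\omega)+g$ with $\omega\sim\rho_a$. For $1\le a\le b\le2$, define a measure on $\Omega^2$ by
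$$
\nu_S^{ab}(\omega,\omega')=\mathbb E\left[\frac{Z_1^2}{Z_2}\cdot\frac{\rho_a(\omega)\lambda(\omega)}{Z_a}\cdot\frac{\rho_b(\omega')\lambda(\omega')}{Z_b}\right].
$$
Its total mass is $1+\chi^2(P_1^S\|P_2^S)$.

**Lemma B.2 (Comparison of Gaussian channels).** *For two such maps $A,B$ and any $c_0\in\mathbb R$, let $U(\omega,\omega')=\langle A(\omega),A(\omega')\rangle-\langle B(\omega),B(\omega')\rangle+c_0$. Then*
$$
1+\chi^2(P_1^A\|P_2^A)\le\max_{a\le b}\nu_B^{ab}\big(e^{144|U|}\big).
$$

*Proof.* Take $S=(\sqrt t\,A,\sqrt{1-t}\,B)$ and write $\nu_t^{ab}$ for the resulting measures. Up to a constant factor, $\nu_t^{ab}(\omega^1,\omega^2)$ is the expectation of $\Psi=\prod_{i=1}^4F_i^{e_i}$, where
$$
F=(\lambda(\omega^1),\lambda(\omega^2),Z_1,Z_2)
$$
and the exponent vector is $(1,1,0,-1)$, $(1,1,1,-2)$ or $(1,1,2,-3)$. Gaussian integration by parts gives
$$
\frac d{dt}\mathbb E\Psi=\frac12\sum_{\omega,\omega'}(U(\omega,\omega')-c_0)\,\mathbb E\Big[\lambda(\omega)\lambda(\omega')\frac{\partial^2\Psi}{\partial\lambda(\omega)\,\partial\lambda(\omega')}\Big].
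$$
The first-order terms cancel against the normalization of $\lambda$. Differentiation is justified because all terms grow at most exponentially in $g$.

Each $F_i$ is a nonnegative linear form in $\lambda$, so its normalized terms define a probability measure on $\Omega$. Let $\langle U\rangle_{ij}$ be the mean of $U$ over independent draws from the $i$-th and $j$-th of these measures. Then
$$
\frac d{dt}\mathbb E\Psi=\frac12\sum_{i,j}(e_ie_j-\mathbf 1_{i=j}e_i)\,\mathbb E\big[\Psi\langle U\rangle_{ij}\big].
$$
The constant $c_0$ has dropped out because the coefficients sum to zero. Including the factor $\frac12$, their absolute values sum to at most $24$. They vanish for $i=j\in\{1,2\}$.

Multiply by $e^{\theta|U(\omega^1,\omega^2)|}$ with $\theta\ge0$, and sum against $\rho_a\otimes\rho_b$. In each resulting term, both occurrences of $U$ are evaluated at a pair of independent draws from the measures $\rho_1\lambda/Z_1$ or $\rho_2\lambda/Z_2$, under the weight $Z_1^2/Z_2$. For $x,y\ge0$ we have $e^{\theta x}y\le xe^{\theta x}+ye^{\theta y}$. Therefore
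$$
\frac d{dt}\sum_{a\le b}\nu_t^{ab}(e^{\theta|U|})\le3\cdot24\cdot2\sum_{a\le b}\nu_t^{ab}\big(|U|e^{\theta|U|}\big).
$$
So $\sum_{a\le b}\nu_t^{ab}(e^{144(1-t)|U|})$ is nonincreasing. Compare $t=1$ with $t=0$. ∎

**Lemma B.3 (Degenerate U-statistics).** *For every $B>0$ there are $\delta(B)>0$ and $C(B)$ with the following property. Let $z_1,\dots,z_m$ be independent. Let $h_{ij}(z_i,z_j)$ have mean zero in each argument, with $|h_{ij}|\le B$ and $m^{-2}\sum_{i<j}\|h_{ij}\|^2\le\delta(B)$. Then*
$$
\mathbb E\exp\Big(\frac1m\sum_{i<j}h_{ij}(z_i,z_j)\Big)\le C(B).
$$

*Proof.* For $j>i$, let $F_{ij}=\frac1m\sum_{l\le i}h_{lj}(z_l,\cdot)$, a centered function of $z_j$ bounded by $B$. Put
$$
U_i=\sum_{j\le i}F_{j-1,j}(z_j),\qquad S_i=\sum_{j>i}\|F_{ij}\|_2^2,\qquad\delta_i=m^{-2}\sum_{j>i}\|h_{ij}\|^2 .
$$
Condition on $z_1,\dots,z_{i-1}$. Expanding the squares gives
$$
S_i\le S_{i-1}-\|F_{i-1,i}\|_2^2+2\eta+\frac{B^2}m,\qquad\eta=\frac1m\sum_{j>i}\langle F_{i-1,j},h_{ij}(z_i,\cdot)\rangle .
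$$
Here $\eta$ is centered, $|\eta|\le B^2$ and $\mathbb E\eta^2\le\delta_iS_{i-1}$.

A centered variable $Y$ with $|Y|\le x$ satisfies $\mathbb Ee^Y\le\exp(e^x\,\mathbb EY^2/2)$. Put $\theta_*=e^{2B}$. For $\theta\in[\theta_*,2\theta_*]$, this bound and Cauchy–Schwarz give
$$
\mathbb E\,e^{F_{i-1,i}(z_i)+2\theta\eta}\le\exp\big(\theta_*\|F_{i-1,i}\|_2^2+C_1\delta_iS_{i-1}\big),
$$
with $C_1$ depending only on $B$. Removing the conditioning,
$$
\mathbb E\,e^{U_i+\theta S_i}\le e^{2\theta_*B^2/m}\,\mathbb E\,e^{U_{i-1}+(\theta+C_1\delta_i)S_{i-1}} .
$$
Iterate downward from $i=m$ and $\theta=\theta_*$. With $\delta(B)=\theta_*/C_1$, the parameter stays at most $2\theta_*$. Since $U_0=S_0=0$, we get $\mathbb Ee^{U_m}\le e^{2\theta_*B^2}$. ∎

For a partition $V_1,\dots,V_q$ of $V$ into nonempty classes, put $p_c=|V_c|/m$. Let $E^\iota_{cc'}$ be the $\iota$-th coordinate of $X$ on $V_c\times V_{c'}$, minus its mean there. Classes carry the uniform measure.

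**Lemma B.4 (Regularity).** *For every $\delta_0>0$, there is a partition refining the axes, with $q$ bounded in terms of $\delta_0,L,r,\Lambda$, such that $\sum_{\iota,c,c'}p_cp_{c'}\|E^\iota_{cc'}\|^2\le\delta_0$.*

*Proof.* Start from the partition into axes. For a block $E$, the quantity $\|E\|^4$ is at most the average of $E(u,v)E(u,v')E(u',v)E(u',v')$. Fixing $u',v'$ and using bilinearity, we find sign functions $f,f'$ such that $E(u,v)f(u)f'(v)$ has average at least $\|E\|^4/(2\Lambda)^3$.

If the desired inequality fails, refine the partition by all these sign functions. This multiplies $q$ by at most $4^{rq}$. By Pythagoras and Jensen, it raises the mean square of the block averages of $X$ by at least
$$
(2\Lambda)^{-6}\sum_{\iota,c,c'}p_cp_{c'}\|E^\iota_{cc'}\|^8\ge\frac{\delta_0^4}{r^3(2\Lambda)^6}.
$$
That mean square never exceeds $\Lambda^2$, so the process stops after boundedly many rounds. ∎

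Fix such a partition for each network. The value of $\delta_0$, which depends only on $r$ and $\Lambda$, is chosen in Section B.3. Write $\mathbb E_c$ for the average over $v\in V_c$.

### B.2 A decoupled channel with a short description

Let $\varphi$ be the standard Gaussian measure on $\mathbb R^{D+rm}$, and let $e_x(y)=e^{\langle x,y\rangle-|x|^2/2}$. For $s:V\to\mathbb R^{D+rm}$ with $|s|^2\le2\Lambda^2$, define
$$
\ell_v=e_{s(v)},\qquad\ell_c=\mathbb E_c\ell_v,\qquad(Tf)_c=\sqrt{p_c}\;\frac{\mathbb E_c[f(v)\ell_v]}{\sqrt{\ell_c}} .
$$
The operator $T$ maps $L^2(V)$ to $L^2(\varphi)^q$ and acts coordinatewise on vector-valued functions. A Gaussian computation and convexity give
$$
\|\ell_v\|_t,\ \|\ell_c\|_t,\ \|1/\ell_c\|_t\ \le\ e^{(t+1)\Lambda^2}\qquad(t\ge1). \tag{2}
$$

Draw $v$ uniformly, and observe its class $c$ and $y=s(v)+g$. Then $\|Tf\|^2=\mathbb E\,|\mathbb E[f(v)\mid c,y]|^2$. So $T$ is a contraction. Moreover, $T^*T$ is a continuous function of the Gram matrix of $s$, and it is unchanged if $s$ is translated on a class.

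**Lemma B.5 (Fixed point and spectral decay).** *There is $\xi:V\to\mathbb R^{rm}$ such that the following hold for $s=(w,\xi)$. On $L^2(V;\mathbb R^r)$, the operator $T$ has singular values $1\ge\tau_1\ge\dots\ge\tau_{rm}$ and orthonormal right singular vectors $h_j$ with*
$$
\xi_j(u)=\tau_j\langle X(u,\cdot),h_j\rangle . \tag{3}
$$
*For every $p>0$ we have $\sum_j\tau_j^p\le C_p$, uniformly in $m$.*

*Proof.* The positive semidefinite $V\times V$ matrices with diagonal at most $\Lambda^2$ form a compact convex set. Given one, realize it as the Gram matrix of some $\xi$, and map it to the matrix $\langle TX(u,\cdot),TX(u',\cdot)\rangle$. This is a continuous map of the set to itself, so Brouwer's theorem gives a fixed point. The right side of (3) has that fixed point as its Gram matrix. We may therefore take it as $\xi$ without changing $T^*T$.

For the decay, take any numbers $t_j\in[\tau_j,1]$ and put $\beta=\frac12(1,\dots,1,t_1,\dots,t_{rm})$, with $D$ leading ones. By (3), $s(v)=\beta\odot x(v)$ with $|x(v)|^2\le8\Lambda^2$. Let $\mathsf D_\beta$ multiply the normalized Hermite polynomial of multi-index $\alpha$ by $\beta^\alpha$. The Hermite coefficients of $e_x$ are $x^\alpha/\sqrt{\alpha!}$, so
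$$
e_{\beta\odot x}=\mathsf D_\beta e_x,\qquad\|e_x\|_2^2=e^{|x|^2}. \tag{4}
$$
The eigenvalues of $\mathsf D_\beta$ satisfy
$$
\sum_\alpha(\beta^\alpha)^p=\prod_j(1-\beta_j^p)^{-1}\le\exp\Big(\frac{D+\sum_jt_j^p}{2^p-1}\Big). \tag{5}
$$

Now take $t_j=\tau_j$. For this estimate only, center $s$ and $x$ on each class, which preserves the singular values. Then $|x|^2\le32\Lambda^2$, and Jensen's inequality gives $\ell_c\ge e^{-\Lambda^2}$. By (4), $T$ is a composition of three operators:

1. the map $f\mapsto(\sqrt{p_c}\,\mathbb E_c[f(v)e_{x(v)}])_c$, whose squared Hilbert–Schmidt norm is at most $qre^{32\Lambda^2}$;
2. a direct sum of $qr$ copies of $\mathsf D_\beta$;
3. multiplication by the bounded functions $\ell_c^{-1/2}$.

Since $\|\mathsf D_\beta\|=1$, the claim holds for $p=2$. Suppose it holds for some $p$. Then (5) bounds the Schatten $p$-quasinorm of $\mathsf D_\beta$. Hölder's inequality for singular values, valid for all positive exponents, gives the claim for $p'$ with $1/p'=1/p+1/2$. Iterating reaches arbitrarily small exponents. ∎

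Fix $\xi$ and the $h_j$ for each network.

**Lemma B.6 (Summaries).** *For every $\varepsilon\in(0,1)$, each network can be assigned one of at most $\exp(Cm^\varepsilon)$ summaries with the following property. If two networks have the same summary, their classes have the same sizes and axes, and each of the functions*
$$
T1,\qquad Th_j,\qquad T\xi_j\qquad(1\le j\le rm)
$$
*differs between them by at most $Cm^{-2}$ in $L^2$.*

*Proof.* Recording the sizes and axes of the classes takes $O(\log m)$ bits. Put $p=\varepsilon/7$ and $t_j=\min\{1,(C_p/j)^{1/p}\}\ge\tau_j$, so that $\beta$ is the same for all networks. We have $\|Th_j\|=\tau_j$ and $\|T\xi_j\|\le\Lambda\tau_j$. Indices $j>C_pm^{2p}$ therefore need no record.

Every scalar component of a remaining function is $F/\sqrt{\ell_c}$, where $F=\mathbb E_c[f(v)\ell_v]$ and $\mathbb E_c|f|\le\Lambda$. The function $\ell_c$ is itself such an $F$. By (4), $F=\mathsf D_\beta\tilde F$ with $\|\tilde F\|_2\le C$.

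Put $\zeta=m^{-4}$. By (5), at most $C\zeta^{-p}$ multi-indices have $\beta^\alpha>\zeta$. Record these Hermite coefficients of each $F$, rounded to multiples of $\zeta^2$. The other coefficients contribute at most $C\zeta$ in $L^2$, so the record determines $F$ to within $C\zeta$. The total length is $O(m^{6p}\log m)=O(m^\varepsilon)$.

For two networks with the same record, let $\Delta=F/\sqrt{\ell_c}-F'/\sqrt{\ell_c'}$. Pointwise,
$$
|\Delta|\le\frac{|F-F'|}{\sqrt{\ell_c}}+\frac{|F'|\,|\ell_c-\ell_c'|}{\ell_c\sqrt{\ell_c'}} .
$$
Multiply by $|\Delta|$ and integrate. By (2), all factors have bounded moments of every order. Cauchy–Schwarz then gives $\|\Delta\|_2^2\le C\zeta$. ∎

### B.3 Networks with the same summary

Assign a class $c(i)$ to each position $i\in[m]$, in a fixed way consistent with the recorded sizes and axes. Let $\tilde P$ be the law of $A(\mathbf u)+g$ when the $u_i$ are independent and uniform on $V_{c(i)}$.

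**Proposition B.7.** *If networks $1$ and $2$ have the same summary, then $\chi^2(\tilde P^{(1)}\|\tilde P^{(2)})\le C$.*

*Proof.* Let $\Omega$ be the disjoint union of the two sets $\prod_iV^{(a)}_{c(i)}$, and let $\rho_a$ be uniform on the $a$-th. Apply Lemma B.2 with $A$ as above and
$$
B(\mathbf u)=(s(u_i))_i,\qquad c_0=\frac m2\sum_j\|T^{(1)}\xi_j^{(1)}\|^2 .
$$
On each part of $\Omega$, the maps $A$ and $B$ use the corresponding network. Fix $a\le b$. We must show that $\nu_B^{ab}(e^{144|U|})\le C$.

*Step 1: the reference measure.* Under $B$, the densities $Z_1,Z_2$ factor over positions. So $\nu_B^{ab}$ is a product measure in the pairs $z_i=(u_i,u_i')$. Relative to the uniform measure on $V_c^{(a)}\times V_c^{(b)}$, a factor of class $c$ has density
$$
\int\varrho^{\,a+b}\,\frac{\ell_v^{(a)}\ell_{v'}^{(b)}}{\sqrt{\ell_c^{(a)}\ell_c^{(b)}}}\,d\varphi,\qquad\varrho=\sqrt{\ell_c^{(1)}/\ell_c^{(2)}}. \tag{6}
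$$
By (2), this is at most a constant $K$ that depends only on $\Lambda$, and in particular not on the partition.

Since $(T1)_c=\sqrt{p_c\ell_c}$ and $p_c\ge1/m$, Lemma B.6 gives
$$
\Big\|\sqrt{\ell_c^{(1)}}-\sqrt{\ell_c^{(2)}}\Big\|_2\le Cm^{-3/2}.
$$
We also have $|\varrho^{a+b}-1|\le4(1+\varrho)^3|\varrho-1|$. By Cauchy–Schwarz and (2), deleting $\varrho^{a+b}$ from (6) changes it by $O(1/m)$. Likewise, the mass of the factor is $\int\varrho^2\ell_c^{(1)}d\varphi=1+O(1/m)$, and it is at least $1$.

Thus $\nu_B^{ab}$ is a bounded multiple of a product probability measure $\bigotimes_i\gamma_{c(i)}$, where each $\gamma_c$ has density at most $K$. For vector-valued functions with $|f|,|f'|\le\Lambda$, the definition of $T$ gives
$$
\sum_cp_c\,\mathbb E_{(v,v')\sim\gamma_c}\langle f(v),f'(v')\rangle=\langle T^{(a)}f,T^{(b)}f'\rangle+O(1/m). \tag{7}
$$

*Step 2: cancellation.* For $z=(u,u')$ and $z'=(v,v')$, put
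$$
H(z,z')=\langle X^{(a)}(u,v),X^{(b)}(u',v')\rangle,\qquad\Xi(z)=\langle\xi^{(a)}(u),\xi^{(b)}(u')\rangle,
$$
and $\bar H(z)=\sum_cp_c\,\mathbb E_{z'\sim\gamma_c}H(z,z')$. The terms involving $w$ cancel in $U$, leaving
$$
U=\frac1m\sum_{i<j}H(z_i,z_j)-\sum_i\Xi(z_i)+c_0 .
$$

By Lemma B.6,
$$
\langle T^{(a)}h_j^{(a)},T^{(b)}h_{j'}^{(b)}\rangle=\tau_j^{(a)}\tau_j^{(b)}\mathbf 1_{j=j'}+O(m^{-2}).
$$
The $rm\times rm$ matrix of errors has spectral norm $O(1/m)$. Apply (7) to $X^{(a)}(u,\cdot)$ and $X^{(b)}(u',\cdot)$, expand them in the two bases, and use (3). This gives, uniformly in $z$,
$$
\bar H(z)=\Xi(z)+O(1/m).
$$
Applying (7) to $\xi^{(a)},\xi^{(b)}$ and using Lemma B.6 gives $\sum_i\mathbb E\,\Xi(z_i)=2c_0+O(1)$.

Let $H^\circ_{ij}$ be $H$ centered in both arguments under $\gamma_{c(i)}\otimes\gamma_{c(j)}$. The kernel $H$ is symmetric and vanishes within a class, so
$$
\frac1m\sum_{i<j}H(z_i,z_j)=\frac1m\sum_{i<j}H^\circ_{ij}(z_i,z_j)+\sum_i\bar H(z_i)-\frac12\sum_i\mathbb E\bar H(z_i).
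$$
Combining these relations, we obtain, with a uniformly bounded error,
$$
U=\frac1m\sum_{i<j}H^\circ_{ij}(z_i,z_j)+O(1). \tag{8}
$$

*Step 3: the remainder.* We have $|H^\circ_{ij}|\le4\Lambda^2$. Put $c=c(i)$ and $c'=c(j)$. On this pair of classes, $H$ is the sum over $\iota$ of the tensor products of the $\iota$-th coordinates of $X^{(a)}$ and $X^{(b)}$. Replacing each factor by its block mean gives a constant kernel, which centering removes. Centering does not increase operator norms. Passing from the uniform measures to $\gamma_c,\gamma_{c'}$ increases them by a factor of at most $K$. Hence
$$
\|H^\circ_{ij}\|\le K\Lambda\sum_\iota\big(\|E^{\iota,(a)}_{cc'}\|+\|E^{\iota,(b)}_{cc'}\|\big).
$$
Lemma B.4 now gives $m^{-2}\sum_{i<j}\|H^\circ_{ij}\|^2\le4rK^2\Lambda^2\delta_0$.

Choose $\delta_0$ so that $144^2\cdot4rK^2\Lambda^2\delta_0\le\delta(576\Lambda^2)$. This is not circular, because $K$ depends only on $\Lambda$. Lemma B.3 applies to both $144H^\circ_{ij}$ and $-144H^\circ_{ij}$. With (8), it bounds $\nu_B^{ab}(e^{144|U|})$. ∎

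### B.4 Conclusion of the proof

Fix a network. Let $P_0$ be the law of $A(\mathbf u)+g$ when $\mathbf u$ maps the positions of each class $c$ onto $V_c$ by independent uniform bijections. Let $P_j$ be the law obtained when the first $j$ classes use independent uniform draws instead. Then $P_q=\tilde P$.

To compare $P_{j-1}$ and $P_j$, condition on $\mathbf u$ outside class $j$. Since $X$ vanishes within the class, each of its positions contributes a separate Gaussian vector with identity covariance. The mean depends only on the neuron at that position and has squared norm at most $2\Lambda^2$. All other observations are independent of these, with the same law in both models. Lemma B.1 with $\Delta=e^{8\Lambda^2}$, followed by convexity, gives $\chi^2(P_{j-1}\|P_j)\le C$.

Choose one representative network for each summary. Let $P_{q+1}$ be the law $\tilde P$ of the representative of our network. Proposition B.7 gives $\chi^2(P_q\|P_{q+1})\le C$.

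By Cauchy–Schwarz, $P_{j-1}(E)\le C\sqrt{P_j(E)}$ for every event $E$ and every $j\le q+1$. Therefore
$$
P_0(E)\le C\,P_{q+1}(E)^{\kappa},\qquad\kappa=2^{-q-1}.
$$
The event $\{\log(dP_0/dP_{q+1})>x\}$ has $P_{q+1}$-probability at most $e^{-x}$, hence $P_0$-probability at most $Ce^{-\kappa x}$. Integrating over $x>0$ gives $\mathrm{KL}(P_0\|P_{q+1})\le C$.

Relabel the positions by a uniform element of $\mathcal G$, discard the padding, and restore the independent noise removed in (1). This fixed randomized map sends $P_0$ to $P_\Theta$. Let $\mathcal Q_n$ consist of the images of the representatives' laws. Data processing and Lemma B.6 prove the first assertion.

Finally, let $\bar Q$ be the uniform mixture of $\mathcal Q_n$. Then $\mathrm{KL}(P_\Theta\|\bar Q)\le C+\log|\mathcal Q_n|$ for every $\Theta\in\mathcal B_n(R)$. For an admissible model, the law of $\Theta^\uparrow$ given $\mathcal D$ is $\mathbb E[P_\Theta\mid\mathcal D]$. By convexity,
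$$
I(\mathcal D;\Theta^\uparrow)\le\mathbb E\,\mathrm{KL}(P_\Theta\|\bar Q)\le Cn^\varepsilon .\qquad∎
$$

## Appendix C Proof of Theorem 2.5

By rescaling $\varsigma$, assume $R=1$. Number the hidden layers $0,\dots,h$. The neurons of layer $l$ will have types in $[M_l]$, where
$$
M_l=\lceil(\log_{h-l}n)^3\rceil\quad(l<h),\qquad M_h=2\lceil n^{1/M_0^2}\rceil .
$$
For large $n$ these numbers increase with $l$, and $M_h^{CM_0}=n^{o(1)}$ for every fixed $C$.

**Encoding.** In layers $l<h$, distribute the types as evenly as possible. Let $\mathcal D$ be a uniform string of $M_h/2$ bits. It selects one type from each pair $\{2i-1,2i\}$, and layer $h$ uses the selected types as evenly as possible. A neuron of type $t$ in layer $0$ has first input weight $t/M_0$.

For consecutive layers with $M$ and $M'$ types, put $p=\lceil2\log M'/\log M\rceil$. Since $\log M'=O(M^{1/3})$, we have $p\le\sqrt M$ for large $n$. Hence
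$$
\binom Mp\ge M^{p/2}\ge M',\qquad M^p\le(M')^3 .
$$
Assign distinct $p$-subsets $S_{t'}\subseteq[M]$ to the types $t'\in[M']$. Set the weight from a neuron of type $t$ to one of type $t'$ equal to $\mathbf 1\{t\in S_{t'}\}/n$. Set all other weights to zero and relabel at random. The resulting model is admissible.

**Decoding.** Condition on the message and the relabeling. Consider a layer with $M$ types of frequencies $\pi_t$. Say that a matrix $E\in\mathbb R^{n\times M}$ *reads* the layer if, for all $t,t'$,
$$
\frac1n\sum_jE_{jt}^2\le M^{CM_0},\qquad\Big|\frac1n\sum_{j\text{ of type }t'}E_{jt}-\pi_t\mathbf 1_{t=t'}\Big|\le n^{-1/2+o(1)} .
$$
By the Markov and Chebyshev inequalities and a union bound, $E$ reads the layer with probability $1-o(1)$ if:

- its rows are independent;
- $\mathbb EE_{jt}^2\le M^{O(M_0)}$;
- $\mathbb EE_{jt}$ is within $n^{-1/2+o(1)}$ of $\mathbf 1\{j\text{ has type }t\}$.

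We compute such matrices from the observations (1), one layer at a time.

In layer $0$, let $y_j$ be the noisy input weight of neuron $j$. Let $\Phi_t$ be the Lagrange polynomial of degree $M_0-1$ with $\Phi_t(t'/M_0)=\mathbf 1_{t=t'}$. Put
$$
E_{jt}=\mathbb E_{g'}\,\Phi_t(y_j+\mathrm i\varsigma g'),
$$
where $g'$ is an independent standard Gaussian and $\mathrm i^2=-1$. This quantity is real. Since $\mathbb E(g+\mathrm ig')^d=0$ for $d\ge1$, its mean is exactly the required indicator. The bound $|\Phi_t(z)|\le(M_0(1+|z|))^{M_0}$ gives second moment $M_0^{O(M_0)}$.

Now condition on the earlier observations, and suppose $E$ reads a layer $l<h$ with $M$ types. Its frequencies are known and are at least $1/(2M)$. With $\bar W$ the next noisy matrix in (1), compute
$$
Z_{it}=\pi_t^{-1}\sum_j\bar W_{ij}E_{jt}.
$$
The rows of $Z$ are independent Gaussian vectors. If neuron $i$ has type $t'$, the mean of $Z_{it}$ is within $n^{-1/2+o(1)}$ of $\mathbf 1\{t\in S_{t'}\}$. The common covariance is known to the decoder and has trace $M^{O(M_0)}$. The decoder adds independent Gaussian noise to make the covariance $vI$, with $v=M^{O(M_0)}$, and then sets
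$$
E'_{it'}=\prod_{t\in S_{t'}}Z_{it}.
$$
The factors are independent, and the sets $S_{t'}$ are distinct and of equal size. So $E'$ has the required means. Its second moments are at most $(4+v)^p=(M')^{O(M_0)}$. Thus $E'$ reads the next layer with probability $1-o(1)$.

After $h$ steps, the column averages estimate every type frequency in layer $h$ to within $n^{-1/2+o(1)}$. Selected types have frequency at least $1/M_h=n^{-o(1)}$, and the others have frequency zero. The decoder therefore recovers $\mathcal D$ with probability $1-o(1)$. For large $n$, Fano's inequality gives
$$
\mathsf I_n\ge(1-o(1))\frac{M_h}2\log2\ge n^{1/(\log_hn)^7}.\qquad∎
$$
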